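# KERNEL DENSITY ESTIMATION ON SPHERES, TORI AND OTHER HOMOGENEOUS SPACES: OPTIMAL KERNELS AND BANDWIDTHS UNDER UNKNOWN SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a homogeneous space of a compact connected Lie group, a kernel density estimator is obtained by moving each observation by a random element of the group. For a bounded non-uniform density with two square integrable derivatives, we prove that the smallest mean integrated squared error over all laws of this element has exact order $n^{-4/(4+r)}$, where $r$ is the codimension of the generic orbits of the symmetry group of the density. For the same densities we construct a data-driven kernel estimator, using no information on the symmetry, whose error is at most $1+o(1)$ times that smallest value. Restricted to Gaussian kernels, the same rule matches the best unconstrained bandwidth matrix for every bounded non-uniform density of positive Sobolev smoothness. In contrast, the least squares cross-validation criterion is unbounded below over bandwidth matrices. This happens almost surely on tori of dimension at least two and, for bounded densities, with probability tending to one on spheres of dimension at least three.

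**Keywords:** directional data; exact optimal kernel; bandwidth matrix; symmetry; cross-validation.

**AMS Subject Classification (2020):** 62G07, 62H11, 62R30.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with unknown density $f$ on a compact manifold $M$ of dimension $d\ge1$, on which a compact connected Lie group $G$ acts smoothly, transitively and effectively. The main examples are the circle and the torus $\mathbb T^d$, acting on themselves, and the sphere $\mathbb S^d$ with $G=SO(d+1)$. Densities and the $L_2$ norm $\|\cdot\|$ refer to the invariant probability measure $dx$. Each probability measure $\mu$ on $G$, which we call a *kernel*, defines the estimator

$$\hat f_n(y;\mu)=\frac1n\sum_{i=1}^nK_\mu(X_i,y),\tag{1}$$

where $K_\mu(x,\cdot)$ is the density of $gx$ when $g$ has law $\mu$. On the circle and the torus, (1) covers all nonnegative convolution kernels, including those of Tenreiro (2023) and the nonnegative ones of Di Marzio et al. (2011). On the sphere it covers the von Mises–Fisher estimator of Hall et al. (1987), whose kernel is a mixture of heat kernels (Hartman and Watson, 1974).

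An important subfamily consists of the *Gaussian kernels* $\gamma_H$. Here the *bandwidth matrix* $H$ is a nonnegative definite matrix on the Lie algebra of $G$, and $\gamma_H$ is the law at time one of the Brownian motion on $G$ with covariance $H$. On the torus this is the wrapped normal law.

We measure accuracy by

$$\mathrm{MISE}(f;\mu,n)=\mathrm E\|\hat f_n(\cdot;\mu)-f\|^2,$$

taken to be infinite unless $K_\mu(X_1,\cdot)$ exists and is square integrable almost surely. Our two benchmarks are

$$\mathrm{MISE}^*(f;n)=\inf_\mu\mathrm{MISE}(f;\mu,n),\qquad \mathrm{MISE}^\circ(f;n)=\inf_H\mathrm{MISE}(f;\gamma_H,n).$$

On the circle, Tenreiro (2023) proved under mild conditions on the kernel that an exact optimal bandwidth exists in large samples, as it does on the line (Chacón et al., 2007), unless $f$ is uniform. For the uniform density one should let the bandwidth tend to infinity. This is the only circular density with a continuous symmetry, but in higher dimensions such symmetries are common. Define

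$$S=\{g\in G:\ f(g\,\cdot)=f\text{ a.e.}\},\qquad r=d-\max_{x\in M}\dim Sx .\tag{2}$$

The group $S$ is closed, and $r=0$ only when $f$ is uniform. A non-uniform rotationally symmetric density on $\mathbb S^d$ has $r=1$. A mixture of $p$ von Mises–Fisher densities has $r\le p$. A non-uniform density on $\mathbb T^2$ that depends only on the difference of the two angles has $r=1$.

Our first question is how small the error of (1) can be. For a bounded non-uniform density with two square integrable derivatives, both benchmarks have exact order $n^{-4/(4+r)}$. For such densities, therefore, an estimator (1) can improve on the classical order $n^{-4/(4+d)}$ if and only if $S$ is infinite.

The second question is whether least squares cross-validation, which is asymptotically optimal in the Euclidean setting of Stone (1984), can find a good bandwidth matrix. We show that it has no minimiser on tori of dimension at least two, nor, with probability tending to one for bounded densities, on spheres of dimension at least three.

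The third question is whether some other rule can. Our main result gives one data-driven kernel whose error is at most $(1+o(1))\,\mathrm{MISE}^*(f;n)$ for every bounded non-uniform density with two square integrable derivatives. To first order, it thus does as well as a statistician who knows $f$ and may use any kernel. If such a density on $\mathbb S^d$ is rotationally symmetric, the error is $O(n^{-4/5})$ for every $d$, although neither the axis nor the existence of the symmetry is known.

Several earlier results are related.

- Optimising a kernel for a given density goes back to Watson and Leadbetter (1963), and the barrier $n^{-4/5}$ for nonnegative kernels on the line to Rosenblatt (1956).
- The usual rates on manifolds involve $d$ (Hendriks, 1990). For a *known* invariance group, Tahmasebi and Jegelka (2024) show that $d$ can be replaced by the dimension of the quotient.
- The closest work is Christie and Aston (2024), who obtain such rates in regression by selecting an unknown subgroup from the data. We also use this idea.
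- Ouyang et al. (2006) and Conn and Li (2019) study how cross-validation smooths out irrelevant coordinates or linear directions. Benton et al. (2020) propose learning a law on a transformation group for data augmentation.
- Lerasle et al. (2016) and Lacour et al. (2017) prove oracle inequalities with leading constant near one for finite collections of kernels of bounded height.

We know of no earlier result in this setting that gives the exact order for each density, or leading constant one relative to all kernels or all bandwidth matrices.

Section 2 gives the exact MISE and the existence of an optimal kernel. Sections 3, 4 and 5 answer the three questions in turn. Conclusions are in Section 6, and all proofs are collected in Section 7.

## 2. Exact MISE and existence of an optimal kernel

Fix an invariant inner product on the Lie algebra $\mathfrak g$ of $G$, with orthonormal basis $E_1,\dots,E_q$. It induces a bi-invariant distance on $G$ and an invariant Riemannian distance on $M$, with $\mathrm{dist}(gx,g'x)\le\mathrm{dist}(g,g')$.

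The group acts on $L_2(M)$ by the isometries $U_g\phi=\phi(g^{-1}\cdot)$. We identify $Y\in\mathfrak g$ with its generator, so that $U_{\exp Y}=e^Y$. Then $\Delta=\sum_aE_a^2$ is the Laplacian of $M$. Let $(\phi_j)$ be a real orthonormal basis with $-\Delta\phi_j=\lambda_j\phi_j$. Each eigenspace is invariant under $G$, and

$$\|Y\phi\|\le|Y|\sqrt\lambda\,\|\phi\|\quad\text{whenever }-\Delta\phi=\lambda\phi.\tag{3}$$

We write $f\in W^\beta$ if $\|f\|_\beta^2=\sum_j(1+\lambda_j)^\beta\langle f,\phi_j\rangle^2$ is finite.

For a kernel $\mu$, the operator $T_\mu=\int U_g\,d\mu(g)$ is a contraction, and $T_{\mu*\nu}=T_\mu T_\nu$. For Gaussian kernels,

$$P_H:=T_{\gamma_H}=e^{L_H},\qquad L_H=\tfrac12\sum_{a,b}H_{ab}E_aE_b .$$

The kernel $\gamma_{tI}$ commutes with all others, and $P_{H+tI}=P_{tI}P_H$. For a closed subgroup $A$, let $\omega_A$ be its Haar probability measure. Then $\Pi_A=T_{\omega_A}$ is the orthogonal projection onto the $A$-invariant functions.

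For $f\in L_2(M)$, the decomposition into bias and variance reads

$$\mathrm{MISE}(f;\mu,n)=b(\mu)^2+n^{-1}\big(V(\mu)-\|T_\mu f\|^2\big),\tag{4}$$

where $b(\mu)=\|T_\mu f-f\|$ and

$$V(\mu)=\int\|K_\mu(x,\cdot)\|^2f(x)\,dx=\sum_j\int\Big(\int\phi_j(gx)\,d\mu(g)\Big)^2f(x)\,dx .$$

The last expression defines $V(\mu)\in[0,\infty]$ for every $\mu$.

**Theorem 1.** *For every density $f\in L_2(M)$ and every $n\ge1$, some kernel attains $\mathrm{MISE}^*(f;n)$. All such kernels give almost surely the same estimator, and this estimator is invariant under $S$.*

Thus the nonexistence found by Tenreiro (2023) disappears when the kernel is free. At every sample size, the optimal estimator smooths completely along the orbits of $S$.

## 3. Order of the optimal error and behaviour of the optimal bandwidth

**Theorem 2.** *Let $f\in L_2(M)$ be a non-uniform density, and let $r$ be given by (2). Then*

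$$\liminf_{n\to\infty}n^{4/(4+r)}\,\mathrm{MISE}^*(f;n)>0 .$$

*If $f$ is also bounded and belongs to $W^\beta$, with $0<\beta\le2$, then*

$$\mathrm{MISE}^*(f;n)\le\mathrm{MISE}^\circ(f;n)=O\big(n^{-2\beta/(2\beta+r)}\big).$$

*For $\beta=2$, both benchmarks therefore have exact order $n^{-4/(4+r)}$.*

The lower bound requires no smoothness, and it allows the shape of the kernel to depend on $f$ and $n$. The next result shows that symmetry also decides whether the bandwidth should tend to zero.

**Theorem 3.** *Let $f\in L_2(M)$ be a non-uniform density.*

*(a) If $S$ is finite, then for all large $n$ some nonnegative definite matrix $H_{\rm MISE}(f;n)$ attains $\mathrm{MISE}^\circ(f;n)$. Every sequence of such matrices tends to zero.*

*(b) If $S$ is infinite and $H_n\to0$, then $n^{4/(4+r)}\mathrm{MISE}(f;\gamma_{H_n},n)\to\infty$. If moreover $M=G=\mathbb T^d$, then $\mathrm{MISE}^\circ(f;n)$ is not attained for any $n$.*

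## 4. Breakdown of least squares cross-validation

For positive definite $H$ and $n\ge2$, consider the usual criterion

$$\mathrm{CV}(H)=\|\hat f_n(\cdot;\gamma_H)\|^2-\frac2{n(n-1)}\sum_{i\ne j}K_{\gamma_H}(X_i,X_j).$$

For each fixed $H$, its expectation is $\mathrm{MISE}(f;\gamma_H,n)-\|f\|^2\ge-\|f\|^2$. We write $H\succeq tI$ when $H-tI$ is nonnegative definite.

**Theorem 4.** *(a) Let $M=G=\mathbb T^d$, with $d\ge2$. For every density and every $n\ge2$, $\inf_H\mathrm{CV}(H)=-\infty$ almost surely.*

*(b) Let $M=\mathbb S^d$ with its round metric, $G=SO(d+1)$ and $d\ge3$. If $f$ is bounded, then with probability tending to one,*

$$\inf_H\mathrm{CV}(H)=-\infty\qquad\text{and}\qquad\inf_{H\succeq n^{-4}I}\mathrm{CV}(H)\le-n .$$

In both cases the criterion finds a symmetry that is not there. On the torus, some closed subgroup passes arbitrarily near all the observations. On the sphere, two close observations lie on the same very small orbit around a suitable axis. In the second case, even the lower bound $n^{-4}I$ on the bandwidth does not make the criterion a usable estimate of the error.

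## 5. A data-driven kernel that matches the best one

Put $\varepsilon=n^{-\log n}$ and $J=\lceil\log n\rceil$, and define

$$\mathcal G_n=\{\gamma_H:H\succeq\varepsilon I\},$$

$$\mathcal K_n=\{\nu*\gamma_H*\omega_A:\ \nu\text{ has at most }J\text{ atoms},\ H\succeq\varepsilon I,\ A\text{ a closed subgroup}\},$$

where $\nu$ is a finitely supported probability measure. There is no upper bound on $H$ and no restriction on $A$.

Set aside $m=\lceil n/\log n\rceil$ observations, and let $\tilde f_\mu$ be the estimator (1) computed from the other $n'=n-m$. From the observations set aside, form $k=2\lceil\log^5n\rceil+1$ disjoint blocks $B_1,\dots,B_k$ of size $s=\lfloor m/k\rfloor$. Define

$$C_l(\mu)=\|\tilde f_\mu\|^2-\frac2s\sum_{i\in B_l}\tilde f_\mu(X_i),\qquad D(\mu,\mu')=\operatorname*{median}_{1\le l\le k}\big\{C_l(\mu)-C_l(\mu')\big\}.$$

Given a nonempty deterministic family $\mathcal K\subset\mathcal K_n$, select $\hat\mu\in\mathcal K$ such that

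$$\sup_{\mu'\in\mathcal K}D(\hat\mu,\mu')\le\inf_{\mu\in\mathcal K}\sup_{\mu'\in\mathcal K}D(\mu,\mu')+n^{-1}.\tag{5}$$

A measurable choice exists, since the functions $K_\mu$, $\mu\in\mathcal K$, form a separable subset of $C(M\times M)$. Rule (5) is a median-of-means comparison of the kind introduced by Lugosi and Mendelson (2020) and Lecué and Lerasle (2020).

**Theorem 5.** *There are $C$ and $n_0$, depending only on $G$, $M$ and the inner product, with the following property. For $n\ge n_0$, every nonempty $\mathcal K\subset\mathcal K_n$ and every density $f\le B$,*

$$\big(\mathrm E\|\tilde f_{\hat\mu}-f\|^2\big)^{1/2}\le\Big(\mathrm E\inf_{\mu\in\mathcal K}\|\tilde f_\mu-f\|^2\Big)^{1/2}+C\sqrt{B\log^6n/n}.$$

Searching through all closed subgroups and arbitrarily large bandwidth matrices thus costs only a power of $\log n$ divided by $n$. The inequality also applies when $f$ is only approximately symmetric. Our main result says that nothing outside $\mathcal K_n$ is needed.

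**Theorem 6.** *Let $f$ be a bounded non-uniform density.*

*(a) If $\mathcal K=\mathcal K_n$ and $f\in W^2$, then*

$$\limsup_{n\to\infty}\frac{\mathrm E\|\tilde f_{\hat\mu}-f\|^2}{\mathrm{MISE}^*(f;n)}\le1 .$$

*(b) If $\mathcal G_n\subset\mathcal K\subset\mathcal K_n$ and $f\in W^\beta$ for some $\beta\in\,]0,2]$, then*

$$\limsup_{n\to\infty}\frac{\mathrm E\|\tilde f_{\hat\mu}-f\|^2}{\mathrm{MISE}^\circ(f;n)}\le1 .$$

*In particular, $\mathrm E\|\tilde f_{\hat\mu}-f\|^2=O(n^{-2\beta/(2\beta+r)})$.*

With $\mathcal K=\mathcal G_n$, part (b) is an analogue of Stone's theorem for unconstrained bandwidth matrices on homogeneous spaces.

Part (a) also takes advantage of finite symmetries. Suppose that a non-uniform circular density in $W^2$ is invariant under rotation by $2\pi/p$. Averaging a narrow parabolic kernel over these $p$ rotations leaves $b$ unchanged and divides $V$ by $p$. By the MISE expansion of Tenreiro (2023, Theorem 2), the error of $\tilde f_{\hat\mu}$ is then asymptotically at most $p^{-4/5}$ times that of the parabolic kernel estimator with its exact optimal bandwidth. For an equal mixture of four von Mises densities with a common positive concentration and equally spaced means, this factor is about $0.33$.

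## 6. Conclusions

For bounded non-uniform densities in $W^2$, the symmetry group determines the order of the smallest error that an estimator (1) can have. That error can be matched from the data with leading constant one. Least squares cross-validation over all bandwidth matrices fails at this task in the cases covered by Theorem 4.

Rule (5) establishes what is statistically possible. We do not provide an efficient algorithm for it, and its tuning constants were chosen to keep the proofs short. We also leave open whether Theorem 6(a) holds with less smoothness, and how cross-validation behaves on $\mathbb S^2$.

## 7. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the kernel. They may depend on $f$, except in Lemma 3 and the proof of Theorem 5.

We use Weyl's bound $\#\{j:\lambda_j\le\Lambda\}\le C\Lambda^{d/2}$, $\Lambda\ge1$, and its equivariant form (Brüning and Heintze, 1978; Donnelly, 1978). The latter states that if the largest orbits of a closed subgroup $A$ have codimension $r_A$, then the $A$-invariant eigenfunctions with eigenvalue at most $\Lambda$ span a space of dimension $O(\Lambda^{r_A/2})$. Consequently, for $0<t\le1$ and bounded $f$,

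$$V(\gamma_{tI}*\omega_A)\le\|f\|_\infty\operatorname{tr}(e^{t\Delta}\Pi_A)\le C_A\|f\|_\infty t^{-r_A/2}.\tag{6}$$

We also use, for all kernels $\mu,\nu$ and $0<\beta\le2$,

$$V(\nu*\mu)\le V(\mu),\qquad V(\mu*\omega_S)\le V(\mu),\qquad\|P_{tI}f-f\|\le t^{\beta/2}\|f\|_\beta.\tag{7}$$

The first inequality holds because $K_{\nu*\mu}(x,\cdot)=T_\nu K_\mu(x,\cdot)$. The second follows from Jensen's inequality and the invariance of $f$. The third follows from $1-e^{-u}\le\min(1,u)$.

**Proof of Theorem 1:** By (4),

$$\mathrm{MISE}(f;\mu,n)=n^{-1}V(\mu)+(1-n^{-1})\|T_\mu f\|^2-2\langle T_\mu f,f\rangle+\|f\|^2 .$$

The kernels form a weakly compact set. On this set, $\mu\mapsto T_\mu f$ is continuous in norm, and $V$ is lower semicontinuous, being a sum of nonnegative continuous functions. Hence a minimiser exists. The minimum is finite because $V(\omega_G)=1$.

The displayed expression is a strictly convex function of $K_\mu\in L_2(f(x)dx\otimes dy)$, and these elements form a convex set. So all minimisers give the same estimator almost surely. Finally, $\hat f_n(\cdot;\omega_S*\mu)=\Pi_S\hat f_n(\cdot;\mu)$ and $\Pi_Sf=f$. If $\mu$ is a minimiser, then so is $\omega_S*\mu$, which gives the invariance. ∎

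The next two lemmas show that a small bias confines a kernel near $S$, and that this confinement has a cost in variance. Write $\rho(g)=\mathrm{dist}(g,S)$ and $\sigma(\mu)^2=\int\rho^2d\mu$.

**Lemma 1.** *If $f\in L_2(M)$, then $\sigma(\mu)^2\le Cb(\mu)$ for every kernel $\mu$.*

*Proof.* Let $f_N$ be the projection of $f$ onto the first $N$ eigenspaces. The stabilisers of the $f_N$ are decreasing closed subgroups with intersection $S$. A decreasing sequence of compact Lie groups is eventually constant, so we may fix $N$ such that the stabiliser of $f_N$ is $S$.

The orbit map $gS\mapsto U_gf_N$ then embeds the compact manifold $G/S$ smoothly in a Euclidean space. Therefore $\|U_gf-f\|\ge\|U_gf_N-f_N\|\ge c\rho(g)$. It remains to observe that

$$\int\|U_gf-f\|^2d\mu(g)=2\langle f-T_\mu f,f\rangle\le2\|f\|\,b(\mu).\qquad∎$$

**Lemma 2.** *Let $f\in L_2(M)$ be non-uniform. If $\mu$ gives mass at least $3/4$ to the ball of radius $\delta>0$ around the identity, then*

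$$V(\mu)\ge c\,\delta^{r-d}\,b(\mu)^{-r/2}.$$

*Proof.* By the principal orbit theorem (Bredon, 1972, Chapter IV), there is an open $S$-invariant set $M_0$ of full measure such that $M_0\to M_0/S$ is a smooth submersion onto a manifold of dimension $r$. Choose a compact set $\Omega\subset M_0$ with $\int_\Omega f>0$. Local coordinates for the submersion give

$$\mathrm{vol}\{y:\mathrm{dist}(y,Sx)\le u,\ \mathrm{dist}(y,x)\le\delta\}\le Cu^r\delta^{d-r}$$

for all $x\in\Omega$ and $u\ge0$. Take $u=2\sigma(\mu)$. By Markov's inequality and the assumption, $gx$ belongs to this set with probability at least $1/2$. The Cauchy–Schwarz inequality gives $\|K_\mu(x,\cdot)\|^2\ge c\,\sigma(\mu)^{-r}\delta^{r-d}$ on $\Omega$. Since $r\ge1$, we have $V(\mu)=\infty$ when $\sigma(\mu)=0$. Integrate against $f$ and apply Lemma 1. ∎

**Proof of Theorem 2:** By (4) and Lemma 2, minimising over the value of $b(\mu)$,

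$$\mathrm{MISE}(f;\mu,n)\ge c\,(n\delta^{d-r})^{-4/(4+r)}-\|f\|^2/n.\tag{8}$$

When $\delta$ is the diameter of $G$, this applies to all kernels and proves the lower bound.

For the upper bound, let $S_0$ be the identity component of $S$, and let $Q$ be the orthogonal projection of $\mathfrak g$ onto its Lie algebra. Take $H=tI+uQ$. Then $P_Hf=P_{tI}f$, and as $u\to\infty$ the operator $P_H$ tends to $P_{tI}\Pi_{S_0}$ in Hilbert–Schmidt norm. The orbits of $S_0$ and $S$ have the same dimensions, so (4), (6) and (7) give

$$\mathrm{MISE}^\circ(f;n)\le t^\beta\|f\|_\beta^2+Cn^{-1}t^{-r/2}.$$

Choose $t=n^{-2/(2\beta+r)}$. ∎

**Proof of Theorem 3:** (a) Take $f_N$ as in Lemma 1. Its stabiliser is finite, so $E_1f_N,\dots,E_qf_N$ are linearly independent. Hence $\langle-L_Hf_N,f_N\rangle\ge c\operatorname{tr}H$. On the first $N$ eigenspaces, $L_H$ has norm at most $C\operatorname{tr}H$. Using $1-e^{-u}\ge u/(1+u)$, we get

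$$b(\gamma_H)\|f_N\|\ge\langle f_N-P_Hf_N,f_N\rangle\ge\frac{c\operatorname{tr}H}{1+C\operatorname{tr}H}.$$

Also $V(\gamma_{tI})=\operatorname{tr}e^{t\Delta}\le Ct^{-d/2}$ for $t\le1$, and $b(\gamma_{tI})\to0$ as $t\to0$. Thus $\mathrm{MISE}^\circ(f;n)\to0$. Given any compact neighbourhood of $0$, the matrices outside it therefore have MISE bounded away from the infimum for large $n$. The claim follows from the lower semicontinuity of the MISE in $H$.

(b) The action is effective and $\dim S>0$, so $r<d$. If $H_n\to0$, then $\gamma_{H_n}$ converges weakly to the point mass at the identity. Hence (8) holds with some $\delta=\delta_n\to0$, which proves the first statement.

On the torus, take a nonzero $Y$ in the Lie algebra of $S$. Replacing $H$ by $H+YY^\top$ leaves $P_Hf$ unchanged. It strictly decreases $V(\gamma_H)=\sum_{\ell\in\mathbb Z^d}e^{-\ell^\top H\ell}$ whenever this sum is finite. ∎

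**Proof of Theorem 4:** (a) Let $w_t(z)=\sum_{l\in\mathbb Z}e^{-tl^2/2}e^{ilz}$. For an integer $j$, put $v=(j,1,0,\dots,0)$, and let $Q$ be the orthogonal projection onto $v^\perp$. With $e_2$ the second coordinate vector, the matrix $H=te_2e_2^\top+uQ$ is positive definite for $t,u>0$. As $u\to\infty$, only the frequencies in $\mathbb Zv$ survive, and $K_{\gamma_H}(x,y)\to w_t(v^\top(y-x))$ uniformly.

Almost surely, $2\pi$ and the first coordinates of $X_1,\dots,X_n$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, $j$ can then be chosen to make all the angles $v^\top X_i$ arbitrarily close to $0$ modulo $2\pi$. It follows that

$$\inf_H\mathrm{CV}(H)\le w_{2t}(0)-2w_t(0)\le-w_t(0).$$

The right-hand side tends to $-\infty$ as $t\to0$.

(b) Fix $t\le n^{-4}$. All estimates below are uniform in $t$. Put $\theta_n=(n^{-2}\log n)^{1/d}$, and call a pair of observations *close* if their distance is at most $\theta_n$. Since $f$ is bounded, the expected number of close pairs is $O(\log n)$. Since $d\ge3$, the probability that some pair is at distance less than $1/n$ tends to zero.

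A close pair exists with probability tending to one. Indeed, divide the sphere into $N\le Cn^2/\log n$ cells of diameter at most $\theta_n$. The probability that the observations fall in distinct cells is largest for equiprobable cells, so it is at most $e^{-n(n-1)/(2N)}$.

Consider a close pair $X_i,X_j$ at distance $2\theta\ge1/n$. Let $A$ be the stabiliser of its midpoint, and let $K_t$ be the function $K_\mu$ for $\mu=\gamma_{tI}*\omega_A$. The two points lie on the same orbit of $A$, a $(d-1)$-sphere of radius $\sin\theta$, and $\sqrt t/\theta\le2/n$.

As $t\to0$ and $\mathrm{dist}(x,y)\to0$, the heat kernel is uniformly equivalent to a constant times $t^{-d/2}\exp(-\mathrm{dist}(x,y)^2/2t)$ (Molchanov, 1975). Averaging over the orbit by Laplace's method gives, for a constant $c_d>0$ and $\kappa=c_dt^{-1/2}\theta^{1-d}$,

$$K_t(X_i,X_j)=(1+o(1))\kappa,\qquad K_{2t}(X_i,X_i)=(1+o(1))\kappa/\sqrt2 .$$

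Here $\kappa\ge ct^{-1/2}n^{4/3}/\log n$. The pair contributes $2K_t(X_i,\cdot)$ to $n\hat f_n(\cdot;\mu)$, and this contribution has squared norm $4K_{2t}(X_i,X_i)=(2\sqrt2+o(1))\kappa$.

Let $Z$ be the contribution of the other observations. By (6), with $r_A=1$,

$$\mathrm E\big(\|Z\|^2\mid X_i,X_j\big)\le Cnt^{-1/2}+n^2\|f\|^2\le Cnt^{-1/2}.$$

By Markov's inequality, the expected number of close pairs with $\|Z\|^2>t^{-1/2}n\log^2n$ is $O(1/\log n)$. So, with probability tending to one, there is a close pair with $2\theta\ge1/n$ and $\|Z\|^2=o(\kappa)$. For this pair, the criterion evaluated at $\mu$ is at most

$$(2\sqrt2-4+o(1))\,\kappa/n^2\le-2t^{-1/2}/n .$$

The function $K_t$ is the uniform limit of $K_{\gamma_H}$ for $H=tI+uQ$ as $u\to\infty$, where $Q$ projects onto the Lie algebra of $A$. Hence $\inf_{H\succeq tI}\mathrm{CV}(H)\le-t^{-1/2}/n$ with probability at least $1-\delta_n$, where $\delta_n\to0$ does not depend on $t$. Taking $t=n^{-4}$ gives the second statement. Letting $t\to0$ for fixed $n$ gives the first. ∎

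The next lemma measures the size of $\mathcal K_n$. Its treatment of subgroups adapts the cube construction of Babai and Szemerédi (1984).

**Lemma 3.** *For large $n$, the family $\mathcal K_n$ can be divided into at most $\exp(C\log^4n)$ classes such that $\sup_{x,y}|K_\mu(x,y)-K_{\mu'}(x,y)|\le1/n$ within each class.*

*Proof.* For $\mu=\nu*\gamma_H*\omega_A$, write $T_\mu=P_{\varepsilon I}R_\mu$, where $R_\mu=T_\nu P_{H-\varepsilon I}\Pi_A$. Each of the three factors of $R_\mu$ is a contraction that preserves the eigenspaces.

Put $\Lambda=\varepsilon^{-2}$. Let $F$ be the span of the $\phi_j$ with $\lambda_j\le\Lambda$, and let $N=\dim F\le C\varepsilon^{-d}$. By transitivity, the sum of $\phi_j(x)^2$ over an eigenspace equals its dimension for every $x$. Therefore

$$\sup_{x,y}|K_\mu-K_{\mu'}|\le N\|R_\mu-R_{\mu'}\|_F+2\sum_{\lambda_j>\Lambda}e^{-\varepsilon\lambda_j/2},$$

where $\|\cdot\|_F$ is the operator norm on $F$. The last term is below $1/(2n)$ for large $n$. It suffices to divide each of the three families of factors into classes of diameter at most $\delta=1/(6nN)$. Note that $\log(1/\delta)\le C\log^2n$, and that (3) gives

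$$\|U_g-U_{g'}\|_F\le\sqrt\Lambda\,\mathrm{dist}(g,g').\tag{9}$$

*Finite mixtures.* By (9), discretising the $J$ atoms and their weights gives at most $(CJ\sqrt\Lambda/\delta)^{(q+1)J}\le\exp(C\log^3n)$ classes.

*Subgroups.* Put $\tau=\delta/(6\sqrt\Lambda)$. Given $g_1,\dots,g_p\in A$, let $\Gamma_p$ be the set of products $g_1^{a_1}\cdots g_p^{a_p}$ with $a_i\in\{0,1\}$. Start with $p=0$ and $\Gamma_0$ reduced to the identity. If some element of $A$ is at distance more than $\tau$ from $\Gamma_p^{-1}\Gamma_p$, take it as $g_{p+1}$.

By bi-invariance and induction, the $2^p$ products are $\tau$-separated, so $2^p\le C\tau^{-q}$. The construction thus stops at some $p\le C\log(1/\tau)$. At that point, every element of $A$ is within $\tau$ of a word of length at most $2p$ in the $g_i^{\pm1}$.

Put two subgroups $A,A'$ in the same class if they have the same $p$ and, for each $i$, their $i$th elements lie in the same cell of a fixed partition of $G$ into at most $(Cp/\tau)^q$ cells of diameter at most $\tau/p$. There are at most $\exp(C\log^2(1/\tau))\le\exp(C\log^4n)$ classes.

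Within a class, every element of either subgroup is within $3\tau$ of the other subgroup. By (9), both $\|\Pi_{A'}\Pi_A-\Pi_A\|_F$ and $\|\Pi_A\Pi_{A'}-\Pi_{A'}\|_F$ are at most $3\tau\sqrt\Lambda$. Taking the adjoint in the second bound gives $\|\Pi_A-\Pi_{A'}\|_F\le\delta$.

*Bandwidth matrices.* For nonnegative definite $H$, the resolvent $W_H=(I-L_H)^{-1}$ on $F$ is a symmetric $N\times N$ matrix with spectrum in $]0,1]$. Its entries are $a_{ij}(H)/a(H)$, where $a(H)=\det(I-L_H)>0$. All these polynomials have degree at most $N$ in the $q(q+1)/2$ entries of $H$.

Put $\zeta=\delta/(2N)$, and classify $H$ by the signs of the polynomials $a_{ij}-l\zeta a$, for all $i,j$ and all integers $|l|\le1/\zeta+1$. By Warren's theorem (Matoušek, 2002, Theorem 6.2.1), $u$ real polynomials of degree at most $N$ in $v\le u$ variables have at most $(50Nu/v)^v$ sign patterns. This gives at most $\exp(C\log^2n)$ classes.

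Within a class, the entries of the resolvents differ by at most $\zeta$, so their Hilbert–Schmidt distance is at most $N\zeta$. Finally, $P_H=\psi(W_H)$, where $\psi(z)=e^{1-1/z}$ is $2$-Lipschitz on $]0,1]$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Hilbert–Schmidt norm. Hence $\|P_H-P_{H'}\|_F\le2N\zeta=\delta$. ∎

**Proof of Theorem 5:** Condition on the $n'$ training observations. Put $e(\mu)=\|\tilde f_\mu-f\|$, $e_*=\inf_{\mathcal K}e$ and $\eta=4\sqrt{B/s}$. Since $B\ge1$, we have $\eta^2\ge16/n$. With $\mathbb P_l$ the empirical measure of block $l$ and $\mathbb P$ the law of $X_1$,

$$C_l(\mu)-C_l(\mu')-e(\mu)^2+e(\mu')^2=-2(\mathbb P_l-\mathbb P)(\tilde f_\mu-\tilde f_{\mu'}).\tag{10}$$

This variable is centred, and its variance is at most $4B(e(\mu)+e(\mu'))^2/s$. By Chebyshev's inequality, it exceeds $\eta(e(\mu)+e(\mu'))$ in absolute value with probability at most $1/4$. By Hoeffding's inequality, its median over $l$ does so with probability at most $e^{-k/8}$.

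Choose one member of $\mathcal K$ from each class of Lemma 3 that meets $\mathcal K$, and take a union bound over pairs of representatives. For large $n$, the total probability is at most $e^{-k/16}$. Replacing two kernels by their representatives changes (10) by at most $8/n$, and changes each $e$ by at most $1/n$. Since $(8+2\eta)/n\le\eta^2$, outside the exceptional event we have

$$\big|D(\mu,\mu')-e(\mu)^2+e(\mu')^2\big|\le\eta\big(e(\mu)+e(\mu')\big)+\eta^2\quad\text{for all }\mu,\mu'\in\mathcal K.\tag{11}$$

By (11), $D(\mu,\mu')\le(e(\mu)+e(\mu'))(e(\mu)-e(\mu')+\eta)+\eta^2$. The product is positive only if $e(\mu')<e(\mu)+\eta$. Letting $e(\mu)\to e_*$, we obtain

$$\inf_\mu\sup_{\mu'}D(\mu,\mu')\le2\eta e_*+2\eta^2.$$

Now apply (5) and (11) to $\hat\mu$, and let $e(\mu')\to e_*$. This yields

$$e(\hat\mu)^2-\eta e(\hat\mu)\le e_*^2+3\eta e_*+4\eta^2,$$

so $e(\hat\mu)\le e_*+3\eta$.

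On the exceptional event, use $\|K_\mu(x,\cdot)\|^2\le\operatorname{tr}e^{\varepsilon\Delta}\le C\varepsilon^{-d/2}$, which holds throughout $\mathcal K_n$. Minkowski's inequality gives

$$\big(\mathrm Ee(\hat\mu)^2\big)^{1/2}\le(\mathrm Ee_*^2)^{1/2}+3\eta+\big(C\varepsilon^{-d/4}+\sqrt B\big)e^{-k/32}.$$

The last term is negligible, and $s\ge cn/\log^6n$. ∎

The last lemma reduces an arbitrary kernel to $J$ atoms. Direct sampling from the kernel, as in Maurey's argument (Pisier, 1981), would create too much bias. We avoid this by weighting the sample according to the distance from $S$, and then cancelling the first-order error with a single group element.

**Lemma 4.** *If $f\in W^2$ is a bounded non-uniform density, then*

$$\inf_{\mu\in\mathcal K_n}\mathrm{MISE}(f;\mu,n)\le(1+o(1))\,\mathrm{MISE}^*(f;n).$$

*Proof.* Put $h=n^{-1/(4+r)}$, so that $h^{-r}/n=h^4$. Let $\mu$ be an optimal kernel from Theorem 1. By Theorem 2, $\mathrm{MISE}^*(f;n)$ has exact order $h^4$. Hence (4) and Lemma 1 give

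$$b(\mu)\le Ch^2,\qquad V(\mu)\le Ch^{-r},\qquad\sigma(\mu)\le Ch .$$

Put $t=h^2J^{-1/r}$ and $\chi=\gamma_{tI}*\omega_S$. By (6), $V(\delta_g*\chi)=V(\chi)\le Ct^{-r/2}$ for every $g$, where $\delta_g$ is the point mass at $g$.

Choose measurably $Y(g)\in\mathfrak g$ such that $g\in\exp(Y(g))S$ and $|Y(g)|=\rho(g)$. By (3) and Taylor's formula, for every $Y\in\mathfrak g$,

$$\|e^Yf-f-Yf\|\le\tfrac12|Y|^2\|\Delta f\|.\tag{12}$$

Since $f$ is $S$-invariant, it follows that $U_gf=f+Y(g)f+R(g)$ with $\|R(g)\|\le C\rho(g)^2$.

Consider the vector

$$\xi(g)=\big(1,\ h^{-1}Y(g),\ h^{-2}R(g),\ t^{r/4}K_{\delta_g*\chi}\big)$$

in the Hilbert space $\mathbb R\oplus\mathfrak g\oplus L_2(M)\oplus L_2(f(x)dx\otimes dy)$. It satisfies $\|\xi(g)\|\le C(1+\rho(g)^2/h^2)$.

Let $z=\int(1+\rho^2/h^2)\,d\mu$, so that $1\le z\le C$, and put $w=z/(1+\rho^2/h^2)$. Draw $g_1,\dots,g_J$ independently from the probability measure $w^{-1}\mu$. The vectors $w(g_j)\xi(g_j)$ are bounded by $C$ and have mean $\int\xi\,d\mu$. For some realisation, their average is therefore within $CJ^{-1/2}$ of this mean.

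The first coordinate shows that $J^{-1}\sum_jw(g_j)\delta_{g_j}$ has total mass $1+O(J^{-1/2})$. Normalising it gives a probability measure $\nu$ with at most $J$ atoms such that

$$\Big\|\int\xi\,d\nu-\int\xi\,d\mu\Big\|\le CJ^{-1/2}.\tag{13}$$

Put $Y_0=\int Y\,d(\nu-\mu)$. The second and third coordinates of (13) give $|Y_0|\le ChJ^{-1/2}$ and

$$T_\nu f-f=(T_\mu f-f)+Y_0f+R_0,\qquad\|R_0\|\le Ch^2J^{-1/2}.$$

For $\nu'=\delta_{\exp(-Y_0)}*\nu$ we then have

$$T_{\nu'}f-f=e^{-Y_0}\big\{(T_\mu f-f)+R_0+(f+Y_0f-e^{Y_0}f)\big\}.$$

By (12), $b(\nu')\le b(\mu)+Ch^2J^{-1/2}$.

The kernel $\mu'=\nu'*\chi$ belongs to $\mathcal K_n$ for large $n$. By (7),

$$b(\mu')\le b(\nu')+Ct\le b(\mu)+o(h^2).$$

The last coordinate of (13), together with (7) and the fact that $\gamma_{tI}$ commutes with $\mu$, gives

$$V(\mu')^{1/2}=V(\nu*\chi)^{1/2}\le V(\mu*\chi)^{1/2}+Ct^{-r/4}J^{-1/2}\le V(\mu)^{1/2}+Ch^{-r/2}J^{-1/4}.$$

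Substituting these two bounds in (4), we obtain

$$\mathrm{MISE}(f;\mu',n)\le b(\mu)^2+n^{-1}V(\mu)+o(h^4)=\mathrm{MISE}^*(f;n)+o(h^4),$$

because $1/n=o(h^4)$. ∎

**Proof of Theorem 6:** By Theorem 2 and $r\ge1$, both benchmarks are at least $cn^{-4/5}$ for large $n$. The remainder in Theorem 5 is therefore negligible relative to their square roots. Moreover, (4) gives

$$\mathrm E\|\tilde f_\mu-f\|^2\le(n/n')\,\mathrm{MISE}(f;\mu,n),$$

and $n/n'\to1$. Part (a) now follows from Theorem 5 and Lemma 4.

For (b), take any $H$ with finite MISE. Then $\gamma_{H+\varepsilon I}\in\mathcal G_n$ and $\tilde f_{\gamma_{H+\varepsilon I}}=P_{\varepsilon I}\tilde f_{\gamma_H}$. By (7),

$$\|\tilde f_{\gamma_{H+\varepsilon I}}-f\|\le\|\tilde f_{\gamma_H}-f\|+\varepsilon^{\beta/2}\|f\|_\beta .$$

The last term does not depend on $H$ and is smaller than any power of $1/n$. Theorem 5 gives the stated limit, and Theorem 2 gives the rate. ∎

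## References

Babai, L., Szemerédi, E. (1984). On the complexity of matrix group problems I. *Proc. 25th IEEE Symposium on Foundations of Computer Science*, 229–240.

Benton, G., Finzi, M., Izmailov, P., Wilson, A.G. (2020). Learning invariances in neural networks from training data. *Adv. Neural Inf. Process. Syst.* 33.

Bredon, G.E. (1972). *Introduction to compact transformation groups*. New York: Academic Press.

Brüning, J., Heintze, E. (1978). Representations of compact Lie groups and elliptic operators. *Invent. Math.* 50, 169–203.

Chacón, J.E., Montanero, J., Nogales, A.G., Pérez, P. (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. *Statist. Sinica* 17, 289–300.

Christie, L.G., Aston, J.A.D. (2024). Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.

Conn, D., Li, G. (2019). An oracle property of the Nadaraya–Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Stat.* 46, 735–764.

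Di Marzio, M., Panzera, A., Taylor, C.C. (2011). Kernel density estimation on the torus. *J. Statist. Plann. Inference* 141, 2156–2173.

Donnelly, H. (1978). G-spaces, the asymptotic splitting of $L^2(M)$ into irreducibles. *Math. Ann.* 237, 23–40.

Hall, P., Watson, G.S., Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* 74, 751–762.

Hartman, P., Watson, G.S. (1974). "Normal" distribution functions on spheres and the modified Bessel functions. *Ann. Probab.* 2, 593–607.

Hendriks, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.* 18, 832–849.

Lacour, C., Massart, P., Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* 79, 298–335.

Lecué, G., Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* 48, 906–931.

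Lerasle, M., Magalhães, N., Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*, 425–460. Cham: Birkhäuser.

Lugosi, G., Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 925–965.

Matoušek, J. (2002). *Lectures on discrete geometry*. New York: Springer.

Molchanov, S.A. (1975). Diffusion processes and Riemannian geometry. *Russian Math. Surveys* 30, 1–63.

Ouyang, D., Li, Q., Racine, J. (2006). Cross-validation and the estimation of probability distributions with categorical data. *J. Nonparametr. Stat.* 18, 69–100.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. Palaiseau: École Polytechnique.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Ann. Math. Statist.* 27, 832–837.

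Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

Tahmasebi, B., Jegelka, S. (2024). Sample complexity bounds for estimating probability divergences under invariances. *Proc. 41st International Conference on Machine Learning*.

Tenreiro, C. (2023). A Parzen–Rosenblatt type density estimator for circular data: exact and asymptotic optimal bandwidths. Preprint 23–10, Departamento de Matemática, Universidade de Coimbra.

Watson, G.S., Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.* 34, 480–491.
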